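\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Enc}{\mathrm{Enc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sub-sampling Tensors of High Order: The Covering Bound Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The tensor Hoeffding--Serfling inequality of Lucchi and Kohler rests on a union bound over a net. For real tensors of order $k$ and dimension $d$ it asks for a batch size proportional to $kd\log k$. The factor $d$ is known to be wasteful for every fixed order. We show that the whole factor $kd\log k$ is necessary once $k\ge d^{1+\gamma}$, for any fixed $\gamma>0$. For $d=k^{o(1)}$ we also find the constant: when $n$ out of $N$ tensors of spectral norm at most one are sampled, and $n$ and $N-n$ are large compared with $kd\log k$, the worst-case error of the sample mean is $(1+o(1))\sqrt{(1/n-1/N)\,k(d-1)\log k}$. To prove this, we embed $\ell_1^J(\ell_\infty^M)$ almost isometrically into the tensor space, with $J\sim k(d-1)$ and $M=k^{1/2-o(1)}$, using a code whose parity checks are Clifford products.
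\end{abstract}

\section{Introduction}

We study the quality, in spectral norm, of the approximation
\begin{equation}
\bar A_{\cS}:=\frac1n\sum_{i\in\cS}A_i\;\approx\;\bar A:=\frac1N\sum_{i=1}^N A_i,
\label{eq:problem}
\end{equation}
where $A_1,\dots,A_N\in\R^{d_1\times\dots\times d_k}$ have norm at most one and $\cS$ is a uniformly random set of $n$ indices.

This approximation arises when the derivatives of a finite sum are estimated from a mini-batch. For their sub-sampled tensor method, \citet{LK} derived an inequality for tensors of any order. For the sample mean, in our normalization, it reads
\begin{equation}
P\big(\|\bar A_{\cS}-\bar A\|\ge t\big)\le 2k_0^{\sum_i d_i}\exp\left(-\frac{n^2t^2}{8(n+1)(1-n/N)}\right),\qquad k_0=\frac{2k}{\log(3/2)}.
\label{eq:LK}
\end{equation}
It leads to a batch size of the form $n\approx(t^2/D+1/N)^{-1}$. We call $D$ the \emph{dimension factor}. When all $d_i$ equal $d$, Eq.~\eqref{eq:LK} gives $D=8kd\log k_0$, which is eight times the logarithm of the bound on the size of a net.

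There are good reasons to regard this factor as an artifact. For matrices the correct factor is $\log d$~\citep{Tropp}. For every fixed order it is $O_k(d^{1-1/k})$~\citep{AdenAli}. Moreover, the tensors have only $d^k$ entries, so the matrix case suggests $D\approx k\log d$. We ask whether the covering argument is in fact wasteful at all orders, or whether it eventually gives the right answer.

Our main contribution is to show that it gives the right answer at high order (Thm.~\ref{th:main}). For all $k\ge d$ the dimension factor is at least a constant times $kd\log(2k/d)$, which matches Eq.~\eqref{eq:LK} when $k\ge d^{1+\gamma}$. If $2\le d_i\le k^{o(1)}$, there is a sharp threshold for the batch size (Cor.~\ref{cor:batch}), with dimension factor
\[
(1+o(1))\sum_{i=1}^k(d_i-1)\log k.
\]
Both statements come from new embeddings into the space of tensors (Thms.~\ref{th:l1} and~\ref{th:embed}). The second embedding also determines the type-2 constant of this space asymptotically (Cor.~\ref{cor:type}). For symmetric tensors, such as derivatives, a simpler argument shows that the factor is smaller by a factor of order $k$, and that it is linear in $d$ already for $k\ge d^{1/2+\gamma}$ (Thm.~\ref{th:sym}).

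\section{Related work}

\paragraph{Covering arguments.}
The proof of Eq.~\eqref{eq:LK} combines the net of \citet{TS} with the scalar inequality of \citet{BM}. A coarser net, of radius about $k^{-1/2}$, is enough. This is a standard observation (see \citealp{AS}), and we use it for our upper bound. The new results of this paper are the lower bounds.

\paragraph{Sums of arbitrary tensors of fixed order.}
\citet{BGJLR} and \citet{AdenAli} bound the type-2 constant of the spectral norm by $d^{1/2-1/(2k)}$, up to factors depending on $k$ and, in the first paper, a factor $\log d$. Their estimates are related to those of \citet{Latala}. They improve on the net as $d\to\infty$ with $k$ fixed. For the Euclidean spectral norm, these papers give no lower bound that grows like a power of $d$.

\paragraph{Tensors with independent entries.}
Here the dependence on the order is better understood. See \citet{DM} for sharp estimates, and \citet{LinLu}, who show that a factor $\sqrt{k\log k}$ is needed when the norm is compared with the norms of the fibers. Such examples give no lower bound for Eq.~\eqref{eq:problem}. A tensor of independent signs is a sum of $d^k$ terms of norm one, and its norm is far below $\sqrt{d^k}$.

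\paragraph{Coin weighing and codes.}
For $d=2$, the functions $\cos(\pm\theta_1\pm\dots\pm\theta_k)$ are multilinear forms on a product of circles. Coin-weighing constructions give dissociated sets of about $k\log k$ such frequencies~\citep{Lindstrom,LevYuster}, and dissociated sets are Sidon sets. The order $k\log k$ for bounded $d$ can be deduced from these classical facts, and we do not claim that case as new. They give neither the factor $d$ nor the constant.

Our recursion in Lemma~\ref{lem:clone} is that of the subcube batch codes of \citet{IKOS}, with sums replaced by Clifford products. Norm-preserving multiplications were used to build tensors of extremal spectral norm by \citet{LNSU}. Adding up many small phases, as we do in Section~\ref{sec:two}, is a familiar idea in quantum metrology~\citep{GLM}.

\section{Formulation}

\subsection{Notation \& Assumptions}

Throughout, $k\ge2$ and all dimensions are at least $2$. Logarithms are natural unless a base is shown, and $c,C,C_0,C_1$ are positive absolute constants. We write $\T$ for the space of real $k$-linear forms on $\R^{d_1}\times\dots\times\R^{d_k}$ with the spectral norm
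\[
\|A\|=\max_{\|u_1\|=\dots=\|u_k\|=1}A(u_1,\dots,u_k),
\]
and $\T_{k,d}$ when all $d_i=d$. The $k$ arguments are called \emph{modes}. The exact asymptotics are proved in the following regime.

\begin{assumption}[High order]
\label{a:order}
The order $k$ tends to infinity and $\max_i d_i=k^{o(1)}$. In this regime we put
\[
D:=\sum_{i=1}^k(d_i-1)\log k.
\]
\end{assumption}

A normed space $X$ \emph{contains} a normed space $Y$ \emph{with constant} $\alpha$ if there is a linear map $R:Y\to X$ with $\alpha\|y\|\le\|Ry\|\le\|y\|$ for all $y$. The space $\ell_1^J(\ell_\infty^M)$ consists of $J$-tuples of vectors in $\R^M$, with norm $\sum_j\|y_j\|_\infty$. The map that lists all signed sums of the coordinates shows that $\ell_\infty^M$ contains $\ell_1^{\lfloor\log_2M\rfloor}$ with constant $1$.

\subsection{Sampling error}

A \emph{population} is a list $A_1,\dots,A_N$ in the unit ball of $X$. For $1\le n<N$ we define
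\begin{equation}
Z:=n(\bar A_{\cS}-\bar A)=\sum_{i=1}^N\lambda_iA_i,\qquad \lambda_i:=\mathbf 1_{i\in\cS}-\frac nN,\qquad v:=n\Big(1-\frac nN\Big).
\label{eq:Z}
\end{equation}
For every $\cS$ we have $|\lambda_i|\le1$, $\sum_i\lambda_i^2=v$ and $\|Z\|\le\sum_i|\lambda_i|=2v$. We let $W(X)$ be the supremum of $\E\|Z\|$ over all populations of size $N$.

\subsection{The covering bound}

Put $v'=(1+1/n)v$. For a scalar population in $[-1,1]$, \citet{BM} show that
\begin{equation}
\log\E e^{sZ}\le s^2v'/2\qquad\text{for all }s>0.
\label{eq:BM}
\end{equation}

\begin{lemma}
\label{lem:net}
Let $\epsilon\in(0,1)$ and $K=(72k/\epsilon)^{\frac12\sum_i(d_i-1)}$. There is a set of at most $K$ tuples of unit vectors on which every $A\in\T$ has maximum at least $(1-\epsilon)\|A\|$. Consequently, for every population and every $x>0$,
\begin{equation}
P(\|Z\|\ge x)\le K\exp\left(-\frac{(1-\epsilon)^2x^2}{2v'}\right),\qquad \E\|Z\|\le\frac{\sqrt{2v'\log K}}{1-\epsilon}.
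\label{eq:upper}
\end{equation}
\end{lemma}
\begin{proof}
For $\rho\le1$, a maximal $\rho$-separated subset of $S^{d-1}$ is a $\rho$-net. Comparing volumes in a spherical shell bounds its size by
\begin{equation}
(2/\rho+1)^d-(2/\rho-1)^d\le2d(3/\rho)^{d-1}\le(12/\rho)^{d-1}.
\label{eq:netsize}
\end{equation}
On this net every linear functional attains at least $1-\rho^2/2$ times its norm. Start from a maximizer of $A$ and replace its vectors by net points, one mode at a time. The final value is at least $(1-\rho^2/2)^k\|A\|$. The choice $\rho^2=2\epsilon/k$ proves the first claim. Eq.~\eqref{eq:upper} then consists of the usual bounds for a maximum of $K$ variables satisfying Eq.~\eqref{eq:BM}.
\end{proof}

\section{Constructing hard populations}

We look for tensors of norm at most one whose values can be prescribed independently of each other by choosing the unit vectors. It helps to think of the vectors as storing a message, and of each tensor as reading one symbol.

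\paragraph{Auxiliary results.}
We use two published theorems.

\begin{theorem}[\citealp{Banach}]
\label{th:banach}
Every real symmetric multilinear form $A$ on a Euclidean space satisfies $\|A\|=\max_{\|u\|=1}|A(u,\dots,u)|$.
\end{theorem}

\begin{theorem}[\citealp{Spencer}; see also \citealp{LSV}]
\label{th:spencer}
For every $H\in[-1,1]^{B\times B}$ and $p\in[0,1]^B$ there is $x\in\{0,1\}^B$ with $\|H(p-x)\|_\infty\le C\sqrt B$.
\end{theorem}

From now on $H$ denotes the $B\times B$ Hartley matrix, scaled so that $H_{\ell\beta}=\cos(2\pi\ell\beta/B-\pi/4)$. The identity $2\cos(x-\pi/4)\cos(y-\pi/4)=\cos(x-y)+\sin(x+y)$ gives $H^2=\frac B2I$. This matrix lets us store $B$ angles in $B$ small numbers.

\begin{lemma}
\label{lem:spread}
There is $C_0\ge1$ such that, for every $B$, every $\Lambda>0$ and every $\phi\in\R^B$, some $z\in\R^B$ satisfies
\[
\|z\|_\infty\le C_0\Lambda/\sqrt B\qquad\text{and}\qquad(Hz)_\ell/\Lambda\equiv\phi_\ell\pmod{2\pi}\quad\text{for all }\ell.
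\]
\end{lemma}
\begin{proof}
Let $p_\ell$ be the fractional part of $\phi_\ell/2\pi$ and take $x$ from Theorem~\ref{th:spencer}. The vector $z=\frac{4\pi\Lambda}{B}H(p-x)$ has the required size, and $Hz=2\pi\Lambda(p-x)$.
\end{proof}

We index the coordinates of $\R^d$ by $0,\dots,d-1$ and write $u^a$ for the $a$-th coordinate of $u$. For $z\in\R^{d-1}$ with $\|z\|\le1/2$, define
\[
u(z)=(\tau,z/\tau),\qquad \tau=\Big(\tfrac12+\tfrac12\sqrt{1-4\|z\|^2}\Big)^{1/2}.
\]
Since $\tau^4-\tau^2+\|z\|^2=0$ and $\tau^2\ge1/2$, the vector $u=u(z)$ has unit length and
\begin{equation}
u^0u^a=z_a\quad(1\le a<d),\qquad 0\le\tau^{-2}-1\le4\|z\|^2.
\label{eq:lift}
\end{equation}
A mode that is not needed can be \emph{pinned}: we multiply every tensor by the coordinate $u^0$ of that mode, and always evaluate it at $e_0$.

\subsection{Two modes per vector}
\label{sec:two}

\paragraph{Proof idea.}
We want to multiply many phases $e^{\ii\omega z_a}$, one for each stored vector. The linear form $u^0+\ii\omega u^a$ has about the right phase, but its modulus falls short of one by about $\|z\|^2/2$. It thus pays for all the coordinates that it does not read. With two copies of the vector, this loss can be reduced to $O(z_a^2\|z\|^2)$.

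\begin{lemma}
\label{lem:phase}
For $1\le a<d$ and $\omega\in[-1,1]$, consider the complex-valued symmetric bilinear form
\[
P_{a,\omega}(u,w)=\langle u,w\rangle+\frac{\ii\omega}{2}(u^0w^a+u^aw^0)-\frac{\omega^2}{2}u^aw^a.
\]
Then $|P_{a,\omega}(u,w)|\le1$ for all real unit vectors $u,w$. For $\|z\|\le1/2$,
\[
\big|P_{a,\omega}(u(z),u(z))-e^{\ii\omega z_a}\big|\le|z_a|^3/6+2z_a^2\|z\|^2.
\]
\end{lemma}
\begin{proof}
Let $u$ be a unit vector and $y=\omega u^a$, so that $y^2\le1-(u^0)^2$. Then
\[
|P_{a,\omega}(u,u)|^2=(1-y^2/2)^2+(u^0)^2y^2=1-y^2\big(1-(u^0)^2-y^2/4\big)\le1.
\]
Hence, for every real $\vartheta$, the real symmetric matrix $\mathrm{Re}(e^{\ii\vartheta}P_{a,\omega})$ has its spectrum in $[-1,1]$. This proves the first claim. For the second, note that $P_{a,\omega}(u(z),u(z))=1+\ii\omega z_a-\omega^2z_a^2/(2\tau^2)$, and use Taylor's theorem and Eq.~\eqref{eq:lift}.
\end{proof}

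\begin{theorem}
\label{th:l1}
For all $k,d\ge2$, the space $\T_{k,d}$ contains $\ell_1^J$ with constant $1/4$ for some $J\ge cD_-$, where
\[
D_-:=\begin{cases}kd\log(2k/d)&\text{if }d\le k,\\ k^2\log d/\log k&\text{if }d>k.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $B=\lfloor k/2\rfloor$ and $C_1=16(4C_0)^6$. If $B<C_1$, then $D_-\le C\log d$. In that case we pin all but two modes and use the diagonal matrices, which form a copy of $\ell_\infty^d$. So assume $B\ge C_1$. Group the modes into $B$ pairs, and pin the last mode if $k$ is odd.

\medskip\noindent\textbf{The case $d\le k$.}
Let $s=\min(d-1,\lfloor B/C_1\rfloor)$. Let $G$ be the largest integer such that $\Lambda=4^G$ satisfies
\begin{equation}
16(C_0\Lambda)^6\le B/s.
\label{eq:Lambda}
\end{equation}
Then $s\ge cd$ and $G\ge1$. Since $B/s\ge k/(3d)$, maximality gives $G\ge c\log(2k/d)$. For $a\in[s]$, $\ell\in[B]$ and $0\le g<G$, define
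\[
A_{a\ell g}(u_1,w_1,\dots,u_B,w_B)=\mathrm{Im}\prod_{\beta=1}^BP_{a,\,4^gH_{\ell\beta}/\Lambda}(u_\beta,w_\beta).
\]
These $J=sBG$ real tensors have norm at most one by Lemma~\ref{lem:phase}. It suffices to find, for every choice of signs $\sigma_{a\ell g}$, unit vectors at which all $\sigma_{a\ell g}A_{a\ell g}$ are at least $1/4$.

Fix $a$ and $\ell$. The set $\{\phi:\sigma_{a\ell g}\sin(4^g\phi)\ge1/2\}$ consists of closed intervals of length $\frac{2\pi}{3}4^{-g}$, repeated with period $2\pi4^{-g}$. As $\frac{8\pi}3=2\pi+\frac{2\pi}3$, each interval of level $g$ contains an interval of level $g+1$. Some angle $\phi_{a\ell}$ therefore lies in all $G$ sets.

For each $a\in[s]$, apply Lemma~\ref{lem:spread} to $(\phi_{a\ell})_\ell$ to obtain numbers $(z_{\beta a})_\beta$ bounded by $\rho=C_0\Lambda/\sqrt B$. Set $z_{\beta a}=0$ for $a>s$. By Eq.~\eqref{eq:Lambda}, the vectors $z_\beta=(z_{\beta a})_a$ satisfy $\|z_\beta\|^2\le s\rho^2\le1/16$. We evaluate at $u_\beta=w_\beta=u(z_\beta)$. For numbers in the unit disc, two products differ by at most the sum of the distances between their factors. Hence Lemma~\ref{lem:phase} and Eq.~\eqref{eq:Lambda} give
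\[
\big|A_{a\ell g}-\sin(4^g\phi_{a\ell})\big|\le B\Big(\frac{\rho^3}6+2s\rho^4\Big)=\frac{(C_0\Lambda)^3}{6\sqrt B}+\frac{2s(C_0\Lambda)^4}{B}\le\frac1{24}+\frac18<\frac14,
\]
as required.

\medskip\noindent\textbf{The case $d>k$.}
Let $h=\lfloor\log d/\log k\rfloor$ and regard $(\R^k)^{\otimes h}$ as a subspace of $\R^d$. We make $h$ copies of the family built for dimension $k$. In the $i$-th copy, each matrix $P$ is replaced by $I\otimes\dots\otimes P\otimes\dots\otimes I$, with $P$ in position $i$, extended by zero to $\R^d$. The spectrum of $\mathrm{Re}(e^{\ii\vartheta}P)$ stays in $[-1,1]$, so the norms remain at most one. Given signs for all copies, we evaluate each mode at the tensor product of the $h$ unit vectors found above. Every copy then takes the same values as before, and the number of tensors is at least $chk^2$.
\end{proof}

\subsection{One mode per vector}

\paragraph{Proof idea.}
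The construction above loses constant factors because it stores each vector twice and reads it with polynomials of degree only two. For the exact constant we need many copies of a vector while spending only $1+o(1)$ modes on it. This is possible because each tensor needs copies of only a few of the stored vectors. We add a small number of parity checks, from which the other modes can rebuild whichever vector is wanted. The rebuilding map has to be multilinear and of norm one, and Clifford multiplication provides such a map.

We call a multilinear map $\Phi$ with values in $\R^d$ a \emph{contraction} if $\|\Phi(u_1,u_2,\dots)\|\le\prod_i\|u_i\|$.

\begin{lemma}[Parity check]
\label{lem:check}
Let $L$ be a positive even integer. There are contractions $\Phi_1,\dots,\Phi_L$ with the following property. Any unit vectors $u_1,\dots,u_L\in\R^d$ can be extended by unit vectors $u_{L+1},\dots,u_{L+2d}$ so that
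\[
\Phi_j\big((u_i)_{i\ne j}\big)=u_j\qquad\text{for all }j\in[L].
\]
\end{lemma}
\begin{proof}
We work in the real Clifford algebra generated by $\R^d$ with the relations $uu=\|u\|^2$. Declare the $2^d$ increasing products of basis vectors to be orthonormal. Left multiplication by a basis vector is an orthogonal involution, and hence symmetric. Left multiplication by $u$ is therefore symmetric with square $\|u\|^2I$. It follows that the norm of a product of vectors is the product of their norms. We define $\Phi_j$ as the orthogonal projection onto $\R^d$ of
\[
u_{j+1}\cdots u_{L+2d}\,u_1\cdots u_{j-1}.
\]
This is a contraction. If $u_1\cdots u_{L+2d}=1$, the displayed product equals $u_j^{-1}=u_j$. It remains to choose the extension so that the full product is $1$.

We claim that every product of unit vectors equals, up to sign, a product of at most $d$ unit vectors. This is a form of the Cartan--Dieudonn\'e theorem, and it is clear for $d=1$. For $d\ge2$, the product $uw=\langle u,w\rangle+u\wedge w$ does not change when $u$ and $w$ are rotated together in a plane containing them. Such a rotation can make $u$ orthogonal to $e_0$. Sweeping from left to right, we make every factor except the last orthogonal to $e_0$. The claim follows by induction, applied in $e_0^\perp$.

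Thus $u_1\cdots u_L=\pm w_1\cdots w_m$ with $m\le d$, and $m$ is even by the grading of the algebra. We append $w_m,\dots,w_1$, followed by $2d-m$ copies of $e_0$, and change the sign of the last vector if necessary.
\end{proof}

\begin{lemma}[Copies on demand]
\label{lem:clone}
Let $L$ be a positive even integer, $r\ge0$ and $b=(L+2d)^r$. There is a map
\[
\Enc:(S^{d-1})^{L^r}\to(S^{d-1})^b
\]
with the following property. For every $j\in[L^r]$, the $b$ positions can be partitioned into $2^r$ sets, each with a contraction whose arguments are the positions in that set, so that all $2^r$ contractions return $u_j$ on $\Enc(u_1,\dots,u_{L^r})$. The partition and the contractions do not depend on the vectors.
\end{lemma}
\begin{proof}
For $r=0$ take the identity. For $r\ge1$, split the input into $L$ groups of $L^{r-1}$ vectors and encode each group at level $r-1$. Write the results as the $L$ rows of an array. Add $2d$ rows by extending each column as in Lemma~\ref{lem:check}.

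Suppose that $u_j$ belongs to group $i$. By induction, row $i$ splits into $2^{r-1}$ sets that each return $u_j$. For each of these sets, form a new set from all entries in the same columns outside row $i$. On the new set, apply $\Phi_i$ to each column and then apply the old contraction. This composition is a contraction, and it returns $u_j$. The $2^r$ sets partition the array.
\end{proof}

\begin{lemma}
\label{lem:poly}
Let $r\ge1$, and consider $B$ blocks of $b=(L+2d)^r$ modes of dimension $d$. Fix $j\in[L^r]$ and $a\in[d-1]$. To each real polynomial $p(x_1,\dots,x_B)$ of degree at most $q=2^{r-1}$ in every variable one can assign, linearly in $p$, a tensor $A_p$ on these $Bb$ modes such that:
\begin{enumerate}
\item[(i)] $\|A_p\|\le\max_{[-1,1]^B}|p|$;
\item[(ii)] if block $\beta$ is set to $\Enc(u(z_{\beta1}),\dots,u(z_{\beta L^r}))$ for each $\beta$, then $A_p$ takes the value $p(z_{1ja},\dots,z_{Bja})$, where $z_{\beta ja}$ is the $a$-th coordinate of $z_{\beta j}$.
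\end{enumerate}
\end{lemma}
\begin{proof}
In every monomial of $p$, replace $x_\beta^m$ by $(w_\beta^0w_\beta^a)^m\|w_\beta\|^{2(q-m)}$, where $w_\beta\in\R^d$ and $0\le m\le q$. The result is homogeneous of degree $2^r$ in each $w_\beta$. On unit vectors its absolute value is at most $\max_{[-1,1]^B}|p|$.

Polarize it in each $w_\beta$. This gives a multilinear form in $B$ groups of $2^r$ vectors that is symmetric within each group. Theorem~\ref{th:banach}, applied to one group at a time, shows that its norm obeys the same bound. Now feed group $\beta$ with the $2^r$ contractions that Lemma~\ref{lem:clone} provides for index $j$ in block $\beta$. Each mode is used exactly once, so the result is a tensor. It satisfies (i), and (ii) follows from Eq.~\eqref{eq:lift}.
\end{proof}

We need two more elementary facts. First, let $f$ be a bounded real function on the circle, and let $F_Qf$ be its Fej\'er mean of degree less than $Q$. Both $F_Qf$ and its Fourier coefficients are bounded by $\|f\|_\infty$. The Fej\'er kernel is at most $\pi^2/(Q\phi^2)$ on $[-\pi,\pi]$, so its normalized mass outside $[-\delta,\delta]$ is at most $\pi/(Q\delta)$. Hence
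\begin{equation}
|F_Qf(\phi)-f(\phi)|\le\frac{2\pi}{Q\delta}\|f\|_\infty\qquad\text{if $f$ is constant on }(\phi-\delta,\phi+\delta).
\label{eq:fejer}
\end{equation}
Second, accurate reading of symbols gives an embedding.

\begin{lemma}
\label{lem:read}
Let $0\le\theta<1$, and let $R_1,\dots,R_J:\ell_\infty^{2M}\to\T$ be linear maps of norm at most $1+\theta$. Suppose that for every message $m\in[2M]^J$ there is a tuple $U_m$ of unit vectors with
\[
|(R_jy)(U_m)-y_{m_j}|\le\theta\|y\|_\infty\qquad\text{for all }j\text{ and }y.
\]
Then the span of the ranges of the $R_j$ contains $\ell_1^J(\ell_\infty^M)$ with constant $(1-\theta)/(1+\theta)$.
\end{lemma}
\begin{proof}
Map $(y_1,\dots,y_J)$ to $(1+\theta)^{-1}\sum_jR_j(y_j,-y_j)$. The upper bound is the triangle inequality. For the lower bound, let $m_j$ be the position of a largest entry of $(y_j,-y_j)$ and evaluate at $U_m$.
\end{proof}

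\begin{theorem}[Almost isometric embedding]
\label{th:embed}
Under Assumption~\ref{a:order}, the space $\T$ contains $\ell_1^J(\ell_\infty^M)$ with constant $1-o(1)$, where
\[
J=(1-o(1))\sum_{i=1}^k(d_i-1)\qquad\text{and}\qquad M=k^{1/2-o(1)}.
\]
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1/6)$ and an integer $r$ with $q=2^{r-1}\ge3/\epsilon$. Put
\[
\Lambda=k^{1/2-\epsilon},\qquad Q=\lfloor k^{1/2-2\epsilon}\rfloor,\qquad M=\lceil k^{1/2-3\epsilon}\rceil.
\]

\noindent\textbf{Allocating the modes.}
Sort the modes into classes by dimension, and let $k_d$ be the size of the class of dimension $d$. Pin all classes with $k_d<k^{1-\epsilon}$. Together they contribute at most $(\max_id_i)^2k^{1-\epsilon}=o(k)$ to the sum $\sum_i(d_i-1)$, which is at least $k$.

In each remaining class let $L=2d\lceil r/\epsilon\rceil$, $b=(L+2d)^r$ and $B=\lfloor k_d/b\rfloor$. Form $B$ blocks of $b$ modes and pin the modes left over. Uniformly over these classes,
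\[
b=k^{o(1)},\qquad k^{1-\epsilon-o(1)}\le B\le k,\qquad L^r/b\ge(1+\epsilon/r)^{-r}\ge1-\epsilon.
\]
We index the symbols of a message by tuples $(d,j,a,\ell)$, where $d$ is a remaining class, $j\in[L^r]$, $a\in[d-1]$ and $\ell\in[B]$. Their number $J$ is at least $(1-\epsilon-o(1))\sum_i(d_i-1)$ and at most $\sum_i(d_i-1)$.

\medskip\noindent\textbf{The tensors.}
For $y\in\R^{2M}$, let $f_y$ be the step function on the circle that equals $y_h$ on the arc of length $\pi/M$ centered at $\pi h/M$. Write $F_Qf_y(\phi)=\sum_{|\nu|<Q}\hat y_\nu e^{\ii\nu\phi}$. Let $\exp_q$ be the Taylor polynomial of $\exp$ of degree $q$, and set
\[
p_{\ell,y}(x)=\sum_{|\nu|<Q}\hat y_\nu\prod_{\beta=1}^B\exp_q\big(\ii\nu H_{\ell\beta}x_\beta/\Lambda\big).
\]
This polynomial is linear in $y$ and has degree at most $q$ in each variable. It is real because the terms $\nu$ and $-\nu$ are conjugate.

On $[-1,1]^B$, each argument of $\exp_q$ is purely imaginary and has modulus at most $k^{-\epsilon}$. Each factor is therefore within $k^{-3}$ of the exponential, and each product is within $(1+k^{-3})^k-1\le2k^{-2}$ of $e^{\ii\nu(Hx)_\ell/\Lambda}$. There are at most $2\sqrt k$ frequencies, so
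\begin{equation}
\big|p_{\ell,y}(x)-F_Qf_y\big((Hx)_\ell/\Lambda\big)\big|\le4k^{-3/2}\|y\|_\infty\qquad\text{for all }x\in[-1,1]^B.
\label{eq:uniform}
\end{equation}

We define $R_{dja\ell}\,y$ as a product of tensors on disjoint sets of modes. In class $d$ we take the tensor of Lemma~\ref{lem:poly} for $j$, $a$ and $p_{\ell,y}$. In every other remaining class we take the tensor of Lemma~\ref{lem:poly} for the constant polynomial $1$, with indices $j=a=1$. Pinned modes contribute their coordinate $u^0$. By Lemma~\ref{lem:poly}(i) and Eq.~\eqref{eq:uniform}, $\|R_{dja\ell}\,y\|\le(1+4k^{-3/2})\|y\|_\infty$.

\medskip\noindent\textbf{The vectors.}
Let a message $(m_{dja\ell})$ be given, and fix a class $d$. For each pair $(j,a)$, apply Lemma~\ref{lem:spread} to the angles $\phi_\ell=\pi m_{dja\ell}/M$ to obtain numbers $(z_{\beta ja})_\beta$. For large $k$, the vectors $z_{\beta j}=(z_{\beta ja})_a$ satisfy
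\[
\|z_{\beta j}\|\le C_0\Lambda\sqrt{d/B}\le k^{-\epsilon/2+o(1)}\le1/2.
\]
We can thus fill the blocks of every class as in Lemma~\ref{lem:poly}(ii). At the resulting tuple, $R_{dja\ell}\,y$ takes the value $p_{\ell,y}(z_{1ja},\dots,z_{Bja})$. By Eq.~\eqref{eq:uniform}, and Eq.~\eqref{eq:fejer} with $\delta=\pi/(2M)$, this value differs from the entry of $y$ in position $m_{dja\ell}$ by at most $\theta\|y\|_\infty$, where
\[
\theta=4k^{-3/2}+4M/Q=o(1).
\]
Lemma~\ref{lem:read} gives an embedding with constant $1-o(1)$. We finish by letting $\epsilon$ tend to zero sufficiently slowly.
\end{proof}

\section{Worst-case error analysis}

It remains to compute the sampling error in the embedded spaces.

\subsection{Auxiliary lemmas}

\begin{lemma}[Kolmogorov's converse inequality; {\citealp[Lemma 8.1]{LT}}]
\label{lem:kolmogorov}
For every $\gamma>0$ there is $C_\gamma$ with the following property. Let $Y$ be a finite sum of independent centered variables bounded by one, with variance $V>0$. If $C_\gamma\sqrt V\le x\le V/C_\gamma$, then $P(Y>x)\ge\exp(-(1+\gamma)x^2/(2V))$.
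\end{lemma}

\begin{lemma}
\label{lem:sampling}
Suppose that $X$ contains $\ell_1^J(\ell_\infty^M)$ with constant $\alpha$.
\begin{enumerate}
\item[(i)] For every $M\ge1$, we have $W(X)\ge\frac\alpha2\min(v,\sqrt{vJ})$.
\item[(ii)] If $M\to\infty$ and $v/(J\log M)\to\infty$, there are populations for which $\|Z\|\ge(1-o(1))\,\alpha\sqrt{2vJ\log M}$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $X=\ell_1^J(\ell_\infty^M)$ and $\alpha=1$. Choose the members of the population independently: $A_i$ has a uniform label $j(i)\in[J]$, its component $j(i)$ is uniform on $\{\pm1\}^M$, and its other components vanish. We prove both bounds for every fixed $\cS$, over the randomness of the population. Fubini's theorem then gives a fixed population for which they hold over the randomness of $\cS$. Put $\mu=v/J$.

(i) Any coordinate $Y$ of $Z$ satisfies $\E Y^2=\mu$ and $\E Y^4\le\mu+3\mu^2$. By H\"older's inequality,
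\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac12\min(\mu,\sqrt\mu).
\]
We sum this over the $J$ components.

(ii) Fix $\gamma\in(0,1)$ and $j\in[J]$. The variable $V=\sum_{i:j(i)=j}\lambda_i^2$ has mean $\mu$ and variance at most $\mu$. So $V\ge(1-\gamma)\mu$ with probability $1-o(1)$, and we condition on labels for which this holds.

The $M$ coordinates of component $j$ of $Z$ are now independent sums of variance $V$. Lemma~\ref{lem:kolmogorov} applies to $x=\sqrt{2(1-\gamma)V\log M}$, because $M\to\infty$ and $V/\log M\to\infty$. Each coordinate exceeds $x$ with probability at least $M^{-1+\gamma^2}$. The probability that none does is at most $\exp(-M^{\gamma^2})$.

Thus each component has norm at least $(1-\gamma)\sqrt{2\mu\log M}$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least $(1-\gamma)J$ components. In that event $\|Z\|\ge(1-\gamma)^2\sqrt{2vJ\log M}$. Finally, let $\gamma$ tend to zero slowly.
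\end{proof}

\subsection{Main result}

\begin{theorem}[Worst-case sampling error]
\label{th:main}
Let $1\le n<N$ and $v=n(1-n/N)$.
\begin{enumerate}
\item[(a)] For all $k,d\ge2$, with $D_-$ as in Theorem~\ref{th:l1},
\[
c\min\big(v,\sqrt{vD_-}\big)\le W(\T_{k,d})\le C\min\big(v,\sqrt{v\,kd\log k}\big).
\]
If $k\ge d^{1+\gamma}$ with $\gamma>0$, the two sides agree up to a factor depending only on $\gamma$.
\item[(b)] Let Assumption~\ref{a:order} hold and $v/D\to\infty$. Then
\[
W(\T)=(1+o(1))\sqrt{vD}.
\]
Moreover, for fixed $\kappa>0$, the supremum over populations of $P(\|Z\|\ge\kappa\sqrt{vD})$ tends to $0$ if $\kappa>1$, and to $1$ if $\kappa<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The lower bound is Theorem~\ref{th:l1} combined with Lemma~\ref{lem:sampling}(i). The upper bound follows from $\|Z\|\le2v$ and from Lemma~\ref{lem:net} with $\epsilon=1/2$. If $k\ge d^{1+\gamma}$, then $\log(2k/d)\ge\frac\gamma{1+\gamma}\log k$.

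(b) Take $\epsilon=1/\log k$ in Lemma~\ref{lem:net}. Then $2\log K=(1+o(1))D$. Also $v'=(1+o(1))v$, since $n\ge v\to\infty$. Eq.~\eqref{eq:upper} now gives both upper bounds. The parameters of Theorem~\ref{th:embed} satisfy $2J\log M=(1-o(1))D$, so Lemma~\ref{lem:sampling}(ii) gives both lower bounds.
\end{proof}

\begin{corollary}[Batch size]
\label{cor:batch}
Let Assumption~\ref{a:order} hold, $t\to0$ and $tN/D\to\infty$. For fixed $\kappa>0$ put
\[
n_\kappa=\left(\frac{t^2}{\kappa D}+\frac1N\right)^{-1}.
\]
If $\kappa>1$, a batch of size $\lceil n_\kappa\rceil$ gives $\|\bar A_{\cS}-\bar A\|\le t$ with probability $1-o(1)$, uniformly over populations. If $\kappa<1$, there are populations for which a batch of size $\lfloor n_\kappa\rfloor$ gives $\|\bar A_{\cS}-\bar A\|>t$ with probability $1-o(1)$.
\end{corollary}
\begin{proof}
At $n=n_\kappa$ we have $v=n^2t^2/(\kappa D)$, that is, $nt=\sqrt{\kappa vD}$. Also $nt\ge\frac12\min(D/t,tN)$, so $v/D\to\infty$. Rounding changes $n$ and $v$ by at most one. The claim follows from Theorem~\ref{th:main}(b).
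\end{proof}

In this regime, the batch size obtained from Eq.~\eqref{eq:LK} therefore has the correct form, including the finite-population term $1/N$. Asymptotically, its dimension factor is too large only by the ratio $8\sum_id_i/\sum_i(d_i-1)$, which lies between $8$ and $16$.

\paragraph{Other ways to choose the batch.}
Importance sampling and deterministic selection cannot remove the dimension factor. By Theorem~\ref{th:embed}, $\T$ contains $\ell_1^N$ with constant $1-o(1)$ for some $N=(1-o(1))D/(2\log2)$. Take the images of the basis vectors as the population. Every linear combination of $n$ of its members is then at distance at least $(1-o(1))(1-n/N)$ from the mean. Simply omitting the other $N-n$ terms of the average already achieves an error of at most $1-n/N$.

\paragraph{Limitations.}
Our results concern high order. For $k=3$, the case used in the algorithm of \citet{LK}, Theorem~\ref{th:main}(a) gives only the dimension factor $\log d$ that is already forced by matrices. For $k$ comparable to $d$, our upper and lower bounds on the dimension factor differ by $\log k$. Lemmas~\ref{lem:phase} and~\ref{lem:check} use real vectors, and we make no claim about complex tensors.

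\section{Conclusion}

For real tensors of high order, a union bound over a net predicts the worst-case sampling error correctly. When the dimensions are $k^{o(1)}$, it does so down to the leading constant. Each of the $\sum_i(d_i-1)$ degrees of freedom of a unit rank-one tensor can carry about $\frac12\log_2k$ bits, and tensors of norm one can read these bits almost perfectly.

Any improvement on the covering bound by a power of $d$ must therefore disappear by the time $k$ reaches $d$. Theorem~\ref{th:l1} shows that, below this point, the dimension factor grows at least quadratically in $k$. It would be interesting to know whether $k^2$ is the correct rate there, up to logarithms, and whether the factor $\log k$ survives over the complex numbers.

\newpage
\appendix
\part*{Appendix}

\section{Sampling with replacement}

Theorem~\ref{th:main} also holds for $n$ independent draws, with $v=n$ and with the supremum taken over populations of all sizes. For the upper bound, Hoeffding's lemma gives Eq.~\eqref{eq:BM} with $v'=n$. For the lower bound, take as population all $J2^M$ possible values of $A_i$ in the proof of Lemma~\ref{lem:sampling}. Its mean is zero, and that proof applies with $\lambda_1=\dots=\lambda_n=1$.

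The type-2 constant $T_2(X)$ is the least number such that $\E\|\sum_i\sigma_iA_i\|^2\le T_2(X)^2\sum_i\|A_i\|^2$ for all finite families in $X$, where the $\sigma_i$ are independent uniform signs.

\begin{corollary}
\label{cor:type}
For all $k,d\ge2$ we have $cD_-\le T_2(\T_{k,d})^2\le Ckd\log k$. Under Assumption~\ref{a:order}, $T_2(\T)^2=(1+o(1))D$.
\end{corollary}
\begin{proof}
Let $\sum_i\|A_i\|^2=1$. The net of Lemma~\ref{lem:net} and Hoeffding's inequality give
\[
P\Big(\Big\|\sum_i\sigma_iA_i\Big\|^2\ge x\Big)\le Ke^{-(1-\epsilon)^2x/2}.
\]
Integrating, $T_2(\T)^2\le2(1+\log K)/(1-\epsilon)^2$. The choices $\epsilon=1/2$ and $\epsilon=1/\log k$ give the two upper bounds.

The tensors of Theorem~\ref{th:l1} give $T_2(\T_{k,d})^2\ge J/16$. Finally, let $A_1,\dots,A_n$ be independent draws from the population above, embedded by Theorem~\ref{th:embed}, with $n/D\to\infty$. Their law is symmetric, so
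\[
nT_2(\T)^2\ge\E\Big\|\sum_iA_i\Big\|^2\ge(1-o(1))nD.\qedhere
\]
\end{proof}

\section{Symmetric tensors}

Let $\T^{\rm sym}_{k,d}$ be the subspace of symmetric tensors in $\T_{k,d}$. Every population in it consists of the $k$-th derivatives of the components of a finite sum, namely $f_i(x)=A_i(x,\dots,x)/k!$. Here all modes may be evaluated at the same vector, so no code is needed.

\begin{theorem}
\label{th:sym}
If $k\ge d^{1/2+\gamma}$ with $\gamma>0$, then $W(\T^{\rm sym}_{k,d})$ equals $\min(v,\sqrt{vd\log k})$ up to factors depending only on $\gamma$. If $k\to\infty$ and $d=k^{o(1)}$, then Theorem~\ref{th:main}(b) and Corollary~\ref{cor:batch} hold for $\T^{\rm sym}_{k,d}$ with $D$ replaced by $2(d-1)\log k$.
\end{theorem}
\begin{proof}
Let $\epsilon\in(0,1/4]$.

\medskip\noindent\textbf{Upper bound.}
On a great circle, $A(u,\dots,u)$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality its second derivative is bounded by $k^2\|A\|$. By Theorem~\ref{th:banach}, its modulus is therefore at least $(1-k^2\phi^2/2)\|A\|$ at angle $\phi$ from a maximizer. A net of radius $\sqrt\epsilon/(2k)$ thus captures the norm up to a factor $1-\epsilon$. By Eq.~\eqref{eq:netsize}, and allowing for both signs, Eq.~\eqref{eq:upper} holds with $K=2(24k/\sqrt\epsilon)^{d-1}$.

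\medskip\noindent\textbf{Lower bound.}
Put $Q=\lfloor k/2\rfloor$, $\rho=\sqrt{\epsilon/d}$ and $M=\lfloor\epsilon Q\rho/(8\pi)\rfloor$, and suppose that $M\ge1$. Divide $[\pi/2-\rho,\pi/2]$ into $2M$ equal arcs with centers $\phi_1,\dots,\phi_{2M}$. For $y\in\R^{2M}$, let $f_y$ equal $y_h$ on the $h$-th arc and on its reflection about $0$, and vanish elsewhere. Since $f_y$ is even, $F_Qf_y(\phi)=p_y(\cos\phi)$ for a polynomial $p_y$ of degree less than $Q$.

For $a\in[d-1]$, the function $(u^0)^{k-2Q}p_y(2u^0u^a)$ agrees on the sphere with a homogeneous polynomial of degree $k$. Let $R_ay$ be the corresponding symmetric tensor. By Theorem~\ref{th:banach}, $\|R_ay\|\le\|y\|_\infty$.

Given $m\in[2M]^{d-1}$, put $z_a=\frac12\cos\phi_{m_a}$ and evaluate every mode at $u(z)$. Here $\|z\|^2\le\epsilon/4$, so $u^0\ge1-\epsilon$. By Eq.~\eqref{eq:fejer} with $\delta=\rho/(4M)$, the value of $R_ay$ is within $2\epsilon\|y\|_\infty$ of $y_{m_a}$. Lemma~\ref{lem:read} shows that $\T^{\rm sym}_{k,d}$ contains $\ell_1^{d-1}(\ell_\infty^M)$ with constant $(1-2\epsilon)/(1+2\epsilon)$.

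\medskip\noindent\textbf{Choice of $\epsilon$.}
For the first claim take $\epsilon=1/4$. Once $k$ exceeds a constant depending on $\gamma$, we have $\lfloor\log_2M\rfloor\ge c_\gamma\log k$ for some $c_\gamma>0$. We then apply Lemma~\ref{lem:sampling}(i) to $\ell_1^{(d-1)\lfloor\log_2M\rfloor}$. For smaller $k$, the dimension $d\le k^2$ is bounded too, and $\ell_1^1$ suffices.

For the second claim take $\epsilon=1/\log k$. Then $\log K$ and $(d-1)\log M$ both equal $(1+o(1))(d-1)\log k$, and the proofs of Theorem~\ref{th:main}(b) and Corollary~\ref{cor:batch} apply unchanged.
\end{proof}

\end{document}
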